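# Monotonicity and Strongly Polynomial Complexity of Affine Multistage Stochastic Variational Inequalities with Bounded Stage Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact solution of multistage stochastic variational inequalities (MSVIs) with a monotone affine mapping, polyhedral constraints and rational data on an explicitly given finite scenario tree. We prove that they can be solved in deterministic strongly polynomial time when the number of variables per stage is bounded by a constant, on which the degree of the polynomial depends. The horizon, the shape of the tree, the number of constraints and the size of the coefficients are unrestricted. The proof has two parts. First, in any dimension, a monotone affine variational inequality reduces in strongly polynomial time to linear programming. Second, linear programs of bounded treewidth can be solved in strongly polynomial time.

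**Keywords:** Stochastic variational inequality; Monotonicity; Strongly polynomial algorithm; Linear programming; Treewidth

**MSC 2020:** 90C33; 90C15; 90C05; 90C60

## 1 Introduction

MSVIs were introduced by Rockafellar and Wets [2] to describe optimality and equilibrium when information arrives over time. Jiang and Sun [1] studied a version in which each stage interacts only with its two neighbours. They showed that monotonicity survives the elimination of later stages and, under strong monotonicity, bounded the error caused by conditional sampling. Sampling leaves an MSVI on a finite scenario tree. This paper concerns the cost of solving that problem.

The standard method is progressive hedging [3]. It converges asymptotically, with a local linear rate under metric subregularity; see [4] for a recent treatment. For affine data, interior point methods give an exact solution in polynomial time [5]. For linear programs (LPs) of small treewidth, Dong, Lee and Ye [6] obtain nearly linear time up to a logarithmic factor in accuracy and conditioning. In all these bounds the number of arithmetic operations depends on the numerical values of the data.

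A *strongly polynomial* algorithm has no such dependence. Whether one exists for all LPs is, in its real-number form, Smale's ninth problem [7]. Such algorithms are known for LPs in fixed dimension [8], with small integer constraint matrices [9], or with two nonzero entries per row or column [10], and for separable convex quadratic flows [11].

For multistage LPs, the closest result is due to Cslovjecsek et al. [12]. Their operation count is independent of the data, but doubly exponential in the total number of variables along a scenario, and hence in the horizon. Long horizons have been handled exactly in special scalar models, such as tridiagonal complementarity problems [13] and storage problems on scenario trees [14].

Long horizons are difficult even when each stage is tiny. The Klee–Minty cube [15] is a deterministic multistage LP with one variable per stage. The LPs of [16], on which log-barrier interior point methods take exponentially many iterations, have two variables per stage. We know of no earlier strongly polynomial algorithm even for deterministic multistage LPs with two variables per stage. Equilibrium problems add a further difficulty, since they are not LPs at all. We prove the following results for rational data.

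- A monotone affine variational inequality over a polyhedron, in any dimension, reduces in strongly polynomial time to linear optimization over its Karush–Kuhn–Tucker (KKT) polyhedron, truncated by a box. In particular, a strongly polynomial algorithm for LPs would give one for convex quadratic programs and monotone linear complementarity problems (Corollary 3.1).

- For every fixed $w$, LPs whose variable–constraint incidence graph has treewidth at most $w$ can be solved in strongly polynomial time (Theorem 4.1).

- For every fixed $d$, monotone affine MSVIs with polyhedral constraints and at most $d$ variables per stage can be solved exactly in strongly polynomial time, on every explicitly given finite scenario tree (Theorem 4.2).

Section 2 describes the model and its source problems. Section 3 develops a search principle and combines it with monotonicity to obtain the reduction. Section 4 applies the same principle to LPs of bounded treewidth and proves the main theorem. Section 5 concludes.

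## 2 Models and Source Problems

**Notations.** Inequalities between vectors are componentwise, and logarithms are to base two. A polytope is a bounded polyhedron. The *length* of a rational number is its binary encoding length in lowest terms.

### 2.1 Preliminaries

Consider a finite scenario tree. A node $v$ has probability $p_v>0$, parent $v^-$ and decision $x_v\in\mathbb R^{n_v}$. Terms involving $v^-$ are omitted at the root. Put

$$
F_v(x)=A_vx_{v^-}+D_vx_v+\sum_{v'\text{ child of }v}\frac{p_{v'}}{p_v}B_{v'}x_{v'}+q_v,
$$

$$
X=\{x:\ G_vx_v+H_vx_{v^-}\ge h_v\text{ for all }v\}.
$$

The affine MSVI is to find $x\in X$ such that

$$
\sum_v p_v\langle F_v(x),x'_v-x_v\rangle\ge0\qquad\text{for all }x'\in X. \tag{1}
$$

When all $H_v$ vanish, this is model (1) of [1] with finite support, affine stage mappings and polyhedral stage sets. We make two assumptions.

**Assumption 1.** *For all $x,x'$, we have $\sum_vp_v\langle F_v(x)-F_v(x'),x_v-x'_v\rangle\ge0$.*

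**Assumption 2.** *There is a fixed constant $d$ with $n_v\le d$ for all $v$.*

Assumption 1 follows from the scenario-wise monotonicity in [1, Assumption 3] by taking expectations. Assumption 2 does not limit the number of constraints at a node.

**Definition 2.1** (see [17])**.** *Let the input numbers be given as pairs of integers. An algorithm is* strongly polynomial *if its number of arithmetic operations, comparisons and other elementary steps is polynomial in the number of input numbers, and every number it computes has length polynomial in the total input length.*

Gaussian elimination is strongly polynomial [17]. We also use two elementary facts.

**(F1)** Given a rational polyhedron, one can compute in strongly polynomial time a number $B$ such that every nonempty face contains a point $u$ with $\|u\|_\infty\le B$. Indeed, clear denominators, bound the subdeterminants by the product of one plus the $\ell_1$-norms of the augmented rows, and apply Cramer's rule.

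**(F2)** A *pattern* of a list of $m$ linear inequalities is the subset violated by some point. In fixed dimension there are $m^{O(1)}$ patterns. They, and the vertices of a polytope, can be enumerated in strongly polynomial time.

### 2.2 Multistage Programs and Games

Consider the multistage stochastic program

$$
\min_{x\in X}\ \sum_vp_vf_v(x_{v^-},x_v), \tag{2}
$$

where each $f_v$ is linear or convex quadratic. Its optimality condition has the form (1) and satisfies Assumption 1.

Next, split each $x_v$ among several players. Let each player have an expected quadratic cost of the form (2), convex in that player's decisions, and private linear constraints linking consecutive stages. The open-loop Nash equilibria are the solutions of (1), where $p_vF_v$ collects the players' partial gradients. Assumption 1 then says that the game is monotone.

Finally, conditional sampling as in [1, Section 4] produces a finite scenario tree. It yields an instance of (1) satisfying Assumption 1 whenever the original MSVI is affine, polyhedral and scenario-wise monotone.

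## 3 Monotonicity

We first show that numbers of low algebraic complexity cannot grow by repeated squaring for long, however large the input numbers are.

**Definition 3.1.** *Let $a\in\mathbb R^r$ and let $\Delta$ be a positive integer. A number is* $\Delta$-simple over $a$ *if it equals $f(a)/g(a)$, where $g(a)\ne0$ and $f,g$ are integer polynomials of degree at most $\Delta$ whose coefficient vectors have $\ell_1$-norm at most $2^\Delta$.*

A product or quotient of two $\Delta$-simple numbers is $2\Delta$-simple. A sum of $N$ of them is $2N\Delta$-simple, and a determinant of order $N$ with such entries is $2N^2\Delta$-simple. If the entries of $a$ are rationals of length at most $L$, a $\Delta$-simple number has length $O(r\Delta L)$.

We say *simple* when $\Delta$ is bounded by a fixed polynomial in the number of variables and constraints of the problem at hand. By Cramer's rule, the vertices of a polytope are simple over its data.

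**Lemma 3.1.** *Let $\rho_1,\dots,\rho_t$ be $\Delta$-simple over $a\in\mathbb R^r$, $r\ge1$. If $\rho_1\ge2$ and $\rho_{j+1}\ge\rho_j^2$ for all $j<t$, then*

$$
t\le\Lambda(r,\Delta):=(r+1)\big\lceil (r+1)\log\big(2(r+2)\Delta\big)\big\rceil .
$$

*Proof.* Put $N=r+2$, $E=(2N\Delta)^{r+1}$ and $D=NE\Delta$. Suppose that $t>\Lambda(r,\Delta)$. Taking every $\lceil\log E\rceil$-th term gives numbers $\sigma_j=f_j(a)/g_j(a)$, $j=1,\dots,N$, with $\sigma_1\ge2$ and $\sigma_{j+1}\ge\sigma_j^E$.

Consider the $E^N$ polynomials

$$
\prod_{j=1}^Nf_j^{e_j}g_j^{E-1-e_j},\qquad e\in\{0,\dots,E-1\}^N .
$$

Each has degree less than $D$ and coefficient norm at most $2^{D-3}$. Since $E^N\le2^D$, any subset sum has at most $D^r$ coefficients, each of absolute value at most $2^{2D-3}$. There are therefore at most $2^{2D^{r+1}}$ different subset sums.

As $2D^{r+1}<E^N$, two different subsets have the same sum. Evaluating at $a$ and dividing by $\prod_jg_j(a)^{E-1}$, we obtain two different subsets of the monomials $\prod_j\sigma_j^{e_j}$ with equal sums.

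Order these monomials by reading $e$ as an integer in base $E$, with least significant digit $e_1$. Consecutive monomials have a ratio of the form

$$
\sigma_j\Big/\prod_{l<j}\sigma_l^{E-1}\ \ge\ \sigma_1\ \ge\ 2 .
$$

Thus each monomial exceeds the sum of its predecessors, so different subsets have different sums. This is a contradiction. ■

Lemma 3.1 is a multiplicative counterpart of the lemma on geometrically decreasing subset sums used by Radzik [18]. The counting argument is that of Siegel's lemma, used in algebraic complexity by Strassen [19].

Now let $z^*\in\mathbb R^\mu_+$ be unknown. The following procedure, which we call the *squaring search*, maintains vectors $R\ge U\ge z^*$, initially with $R=U$. It resembles unbounded search [20] on a logarithmic scale. It repeatedly submits the guess

$$
W_i=U_i^2/R_i\qquad(W_i=0\text{ if }U_i=0)
$$

to a test, which gives one of two answers.

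- *Rejection.* This is allowed only if $z^*\not\le W$. The search sets $R:=U$.
- *Improvement.* The test supplies an index $i$ with $W_i>0$ and a number $U'$ with $z_i^*\le U'\le W_i/2$. The search sets $U_i:=U'$.

A rejection need not identify an offending coordinate. An improvement must be correct whether or not $z^*\le W$.

**Lemma 3.2.** *Suppose that the entries of $z^*$, the initial bounds and all supplied numbers $U'$ are $\Delta$-simple over a common vector $a\in\mathbb R^r$. Then the search receives at most $(\mu\Lambda+\mu+1)^2$ answers, where $\Lambda=\Lambda(r,2\Delta)$.*

*Proof.* Between two rejections, $R$ is constant. An improvement at $i$ replaces $\tau=R_i/U_i\ge1$ by a number that is at least $2\tau^2$, or makes $U_i$ zero. By Lemma 3.1, this happens at most $\Lambda+1$ times for each $i$.

Charge each rejection to an index $i$ with $z_i^*>W_i$. Then $z_i^*>0$ and

$$
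(U_i/z_i^*)^2<R_i/z_i^*. \tag{3}
$$

Moreover, $W_i<U_i$, so $U_i$ has been improved since $R$ was last set. Hence $R_i/z_i^*\ge R_i/U_i\ge2$.

List the values $R_i/z_i^*$ at the rejections charged to $i$, in reverse order of time. By (3), each is at least the square of the preceding one. Lemma 3.1 allows at most $\Lambda$ of them. There are thus at most $\mu\Lambda$ rejections in total, and the bound follows. ■

We next use monotonicity to build a test. Let $Q$ be a nonempty rational polytope, and let $y,s$ be rational affine maps into $\mathbb R^n$ that are nonnegative on $Q$ and satisfy

$$
\langle y(u)-y(u'),s(u)-s(u')\rangle\ge0\qquad(u,u'\in Q). \tag{4}
$$

Write $z(u)=(y(u),s(u))\in\mathbb R^{2n}$. For $z=(y,s)$ and $z'=(y',s')$, define

$$
g(z)=\langle y,s\rangle,\qquad [z,z']=\langle y,s'\rangle+\langle y',s\rangle .
$$

We call $u\in Q$ *complementary* if $g(z(u))=0$. The complementary points form a union of faces of $Q$. If $z^*$ is the image of one of them, (4) gives

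$$
[z,z^*]\le g(z)\qquad\text{for all }z\in z(Q). \tag{5}
$$

A *linear optimization oracle* returns a vertex of $Q$ minimizing a given linear function. The next proof uses the method of Frank and Wolfe [21], with a penalty that keeps the iterates below a multiple of the guess.

**Lemma 3.3.** *Given $W>0$, a procedure with polynomially many oracle calls and arithmetic operations either finds a complementary point, or gives a rejection or an improvement that is correct for the image $z^*$ of every complementary point. The number supplied in an improvement is positive and simple over the data of $Q,y,s$, with a bound $\Delta$ that does not depend on $W$.*

*Proof.* Put $\theta=1/(144n^4)$, $K=36n^2/\theta^4$ and $\|v\|_W=\sum_iv_i/W_i$. We generate images $v^1,\dots,v^K$ of vertices of $Q$, and write $z^k$ for the average of the first $k$. If some $g(z^k)$ is zero, we have found a complementary point and stop.

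Let $v^1$ minimize $\|v\|_W$ over $z(Q)$, and let $v^{k+1}$ minimize

$$
\|v\|_W+2n\,[z^k,v]/g(z^k).
$$

Reject if one of these minima exceeds $3n$. This is correct: if $z^*\le W$, complementarity gives $\|z^*\|_W\le n$, and (5) bounds the second term at $z^*$ by $2n$.

Suppose that no rejection occurs. Both terms are nonnegative, so

$$
v^k\le3nW,\qquad [z^k,v^{k+1}]\le\tfrac32g(z^k).
$$

Let $\Gamma=\max_kg(v^k)>0$ and $S_k=k^2g(z^k)$. Then

$$
S_{k+1}=S_k+k[z^k,v^{k+1}]+g(v^{k+1})\le(1+1/k)^{3/2}S_k+\Gamma .
$$

Dividing by $(k+1)^{3/2}$ and summing, with $\sum_kk^{-3/2}<3$, we obtain

$$
g(z^K)\le3\Gamma/\sqrt K=\theta^2\Gamma/(2n). \tag{6}
$$

Choose $v$ among the $v^k$ with $g(v)=\Gamma$, and put

$$
\tilde z=(\tilde y,\tilde s)=(1-\theta)z^K+\theta v .
$$

Let $j$ maximize $\tilde y_j\tilde s_j$. By nonnegativity,

$$
\tilde y_j\tilde s_j\ge g(\tilde z)/n\ge\theta^2\Gamma/n>0 .
$$

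On the other hand, expanding the product and using $z^K,v\le3nW$ gives

$$
\tilde y_j\tilde s_j\le g(z^K)+18\theta n^2W_jW_{n+j}.
$$

By (6), the first term on the right is at most $\tilde y_j\tilde s_j/2$. Consequently,

$$
(n\tilde y_j)(n\tilde s_j)\le36\theta n^4W_jW_{n+j}=\tfrac14W_jW_{n+j}. \tag{7}
$$

Applying (5) to $\tilde z$ yields $y_j^*\le g(\tilde z)/\tilde s_j\le n\tilde y_j$, and likewise $s_j^*\le n\tilde s_j$. By (7), one of these two bounds is an improvement.

Finally, $\tilde z$ is a combination of $K$ vertex images with rational coefficients depending only on $n$ and on which $v^k$ was chosen. The guess influences which vertices occur, but not their algebraic complexity. Hence both bounds are simple. ■

**Theorem 3.1.** *Under (4), one can find a complementary point, or decide that none exists, in strongly polynomial time with a linear optimization oracle for $Q$.*

*Proof.* Run the squaring search from $U_i=1+\max_Qz_i$, using the test of Lemma 3.3. If a complementary point exists, choose $z^*$ to be the image of a complementary vertex. It is simple, so Lemma 3.2 bounds the number of answers by an explicit polynomial. The test must find a complementary point before this bound is exceeded. If it does not, we report that none exists.

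The entries of $U$ and $R$ are always simple. Hence so are the guesses and the objectives passed to the oracle, and all numbers have polynomial length. ■

**Corollary 3.1.** *Let $\mathcal F$ be a rational monotone affine map, and let $X=\{x:Gx\ge h\}$ be a rational polyhedron. The variational inequality for $\mathcal F$ on $X$ reduces in strongly polynomial time to linear optimization over*

$$
Q=\{(x,y):\ \mathcal F(x)=G^\top y,\ \ Gx\ge h,\ \ y\ge0,\ \ \|(x,y)\|_\infty\le B\}, \tag{8}
$$

*where $B$ is computable in strongly polynomial time. Thus, if LPs can be solved in strongly polynomial time, so can monotone linear complementarity problems and convex quadratic programs.*

*Proof.* Put $s=Gx-h$. The solutions are the $x$-components of the points that satisfy the first three conditions in (8) and $\langle y,s\rangle=0$. These points form a union of faces, so (F1) gives a box that retains one of them whenever one exists. If $Q$ is empty, there is no solution. Otherwise, for two points of $Q$,

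$$
\langle y-y',s-s'\rangle=\langle\mathcal F(x)-\mathcal F(x'),x-x'\rangle\ge0 ,
$$

and Theorem 3.1 applies. An LP algorithm provides optimal vertices by lexicographic optimization. ■

## 4 Complexity Analysis

It remains to optimize over (8). We work with a class of LPs that is closed under the operations of our recursion.

**Definition 4.1.** *A* network program of width $\kappa$ *consists of:*

- *a connected loopless multigraph with $b\ge2$ nodes and degrees at most three, which becomes a forest when a designated node is deleted;*
- *between one and $\kappa$ variables on each edge, forming a vector $u\in\mathbb R^\nu$, and a box constraint $\|u\|_\infty\le B$;*
- *at each node, a list of linear inequalities in the variables of its incident edges;*
- *a linear objective, to be minimized, in the variables incident to one node.*

*Its* size $m$ *is $b$ plus the number of listed inequalities. Its* value *is the minimum, or $+\infty$ if it is infeasible.*

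The width is fixed throughout this section, and implicit constants may depend on it. In particular, $\nu=O(b)$. We write $L$ for the largest length of a coefficient.

The *lexicographic optimum* minimizes the objective and then $u_1,\dots,u_\nu$ in turn. It is a vertex. It can be found from $\nu+1$ values of programs on the same graph, by fixing each minimum as a constraint.

A *basis* is an inclusion-minimal set of listed inequalities that, with the box, gives the same lexicographic optimum as the full program, or is infeasible if the full program is. A basis has at most $\nu+1$ elements. This follows from Helly's theorem, applied within the convex set of lexicographically smaller points of the box, or within the whole box in the infeasible case. A basis can be found by trying to delete each inequality in turn.

Our first step reduces the number of inequalities. It is Clarkson's reweighting method [22], with deterministic nets in the spirit of [23].

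**Lemma 4.1.** *The value of a network program can be computed from $m^{O(1)}$ operations and $O(b^2\log m)$ values of programs on the same graph. These programs have size $O(b^2\log m)$ and coefficients of length $b^{O(1)}L$.*

*Proof.* Give each listed inequality weight one, and put $\varepsilon=1/(3\nu+3)$. Repeat the following step.

At each node, enumerate the patterns of its list by (F2). Choose a subset of the list that meets every pattern carrying more than an $\varepsilon$ fraction of the node's weight. Some inequality always meets at least an $\varepsilon$ fraction of the remaining such patterns, so a greedy choice needs $O(b\log m)$ inequalities.

Compute the lexicographic optimum subject to the chosen inequalities and the box. If this program is infeasible, or if its optimum satisfies all inequalities, stop. Otherwise, double the weights of the violated inequalities.

Each doubling step multiplies the total weight by at most $1+\varepsilon$. It also doubles the weight of a member of a fixed basis of the full program, since a lexicographic optimum of a relaxation that satisfies the basis is the full optimum. After $t$ steps,

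$$
2^{t/(\nu+1)}\le m\,e^{\varepsilon t},
$$

so $t=O(b\log m)$. Each step needs $\nu+1$ values, and the added right-hand sides are vertex coordinates or optimal values. ■

To reduce the number of nodes, we use a standard tree partition; compare [24].

**Lemma 4.2.** *One can mark $O(\sqrt b)$ nodes, including the designated node and the objective node, so that the unmarked nodes form $O(\sqrt b)$ components. Each component, called a* cluster, *is a tree with at most $\sqrt b$ nodes and with one or two edges leaving it.*

*Proof.* Root the trees of the forest. Working upwards, mark a node when the unmarked subtree hanging from it has more than $\sqrt b$ nodes. This marks at most $\sqrt b$ nodes. Also mark the designated node, its neighbours and the objective node. Finally, close the marked set in each tree under lowest common ancestors, which at most doubles it.

An unmarked component has at most one upward edge. Two downward edges would force a marked common ancestor inside it. The degree bound gives the number of components. ■

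Fix a cluster. Its inequalities and box constraints define a polytope

$$
Q=\{u:z(u)\ge0\}
$$

in the variables of its incident edges, where $z$ is the affine vector of $\mu=O(m)$ slacks. Let $\pi$ be the projection onto the $\ell\le2\kappa$ variables on the edges leaving the cluster, and put $P=\pi Q\subset\mathbb R^\ell$.

Join the edges leaving the cluster to one new node. This gives a network program of the same width, with the new node designated. In it we may impose linear constraints on $\pi u$ and upper bounds on the slacks, and we may optimize a slack or a linear function of $\pi u$. We call these programs *cluster programs*.

We cannot afford to list the vertices of $P$. Instead, we generate points of $P$ through a game. Call an inequality in $\mathbb R^\ell$ *admissible* if its hyperplane is spanned by projections of vertices of $Q$ and by coordinate directions. We write its coefficients as the corresponding determinants, so they are simple over the data of $Q$. The convex hull of any nonempty set of projected vertices is described by admissible inequalities, which can be enumerated in fixed dimension.

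An *explorer* maintains a convex set $\Omega$, initially $P$. In a *move*, it shows a nonempty finite set $S\subseteq P$ and receives an admissible inequality that holds on $S$. It then deletes from $\Omega$ every point satisfying that inequality.

**Proposition 4.1.** *There is a deterministic explorer that reaches $\Omega=\emptyset$ within $M=m^{O(1)}$ moves, whatever replies it receives. It shows at most $2^\ell$ points per move. It uses $m^{O(1)}$ operations and $m^{O(1)}$ values of cluster programs of size $m^{O(1)}$. All numbers have length $m^{O(1)}L$.*

*Proof.* For an affine subspace $E\subseteq\mathbb R^\ell$, we construct a procedure $\mathrm{Clear}(E)$ that returns as soon as $\Omega\cap E=\emptyset$. The explorer is $\mathrm{Clear}(\mathbb R^\ell)$. The recursion on dimension follows the pattern of multidimensional search [8]. If $E$ is a point of $\Omega$, showing this point suffices.

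Let $k=\dim E\ge1$. Denote by $Q^\circ$ the polytope of those $u\in Q$ for which $\pi u$ lies in $E$ and weakly satisfies the reverse of every inequality received so far. The set $\Omega\cap E$ is nonempty exactly when $Q^\circ$ is nonempty and each reversed inequality is strict somewhere on it. In that case $\pi Q^\circ$ is the closure of $\Omega\cap E$. Put

$$
\zeta_i=\max_{u\in Q^\circ}z_i(u).
$$

Both the emptiness test and the numbers $\zeta_i$ are computed by cluster programs. The procedure runs the squaring search, starting from $U=\zeta$, with the following test for a guess $W$.

*Step 1.* Put

$$
K=\{\pi u:\ u\in Q,\ \pi u\in E,\ z(u)\le W\}.
$$

If $K$ is empty, reject. Otherwise enclose it in a parallelepiped by the successive-width construction of [25], as follows.

For $j=1,\dots,k$, choose a linear function $c_j$ that is nonconstant on $E$ and vanishes on the previously constructed vectors $e_1,\dots,e_{j-1}$. Minimize and maximize it over $K$. If it is constant on $K$, clear the hyperplane of $E$ that contains $K$, and reject. Otherwise scale $c_j$ so that $c_j(K)=[\alpha_j,\alpha_j+1]$, and let $e_j$ be a maximizer minus a minimizer.

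The matrix $(c_j(e_l))$ is unit upper triangular, with entries in $[-1,1]$. The absolute values of the entries of its inverse therefore sum to less than $2^k$. Put $N=2^{k+1}\mu$. Since $K-K$ is convex and symmetric and contains each $e_l$, all $\lambda,\lambda'\in E$ satisfy

$$
\max_j|c_j(\lambda-\lambda')|\le\frac1N
\quad\Longrightarrow\quad
\lambda-\lambda'\in\frac1{2\mu}(K-K). \tag{9}
$$

*Step 2.* Clear each of the hyperplanes

$$
E\cap\{c_j=\alpha_j+l/N\},\qquad 1\le j\le k,\quad 0\le l\le N .
$$

The convex set $\Omega\cap E$ now lies in a single open cell of this grid, which we identify by optimizing the $c_j$ over $\pi Q^\circ$. If the cell is unbounded, it misses $K$, and we reject.

*Step 3.* Otherwise, let $C$ be the closure of the cell, and recompute $\zeta$. If $\zeta_i<W_i/2$ for some $i$, return the improvement $\zeta_i$.

If there is no such $i$, let $\bar u$ be the average of $\mu$ points of $Q^\circ$, one maximizing each slack. Then

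$$
z(\bar u)\ge W/(2\mu),\qquad \pi\bar u\in C .
$$

Take any $\lambda\in C$. By (9), there are $u',u''$ with $0\le z(u'),z(u'')\le W$ such that $\lambda=\pi u$, where

$$
u=\bar u+\frac{u'-u''}{2\mu}.
$$

Since $z$ is affine, $z(u)\ge z(\bar u)-W/(2\mu)\ge0$. Hence $C\subseteq P$. Show the $2^k$ corners of $C$. The reply holds on all of $C$, so $\Omega\cap E$ becomes empty.

*The number of tests.* Suppose that $\Omega\cap E$ is still nonempty after $t$ tests. Let $u^*$ be the barycentre of a maximal affinely independent set of vertices of the current $Q^\circ$. It lies in the relative interior of $Q^\circ$, so $\pi u^*\in\Omega\cap E$.

Every answer so far was correct for $z^*=z(u^*)$. At each rejection, $\Omega\cap E$ was disjoint from $K$, which implies $z^*\not\le W$. Each number $\zeta_i$ was an upper bound on $z_i^*$, because $Q^\circ$ only shrinks.

Let $a$ consist of the data of $Q$ and of the at most $\ell$ equations defining $E$. A vertex of $Q^\circ$ solves a square system of order $O(m)$ whose entries are simple over $a$. This holds however many inequalities have been received. Thus $z^*$ and all the numbers $\zeta_i$ are simple over $a$, and Lemma 3.2 gives $t=m^{O(1)}$.

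Each test makes $O(m)$ calls in dimension $k-1$, and the recursion has depth at most $\ell$. This proves the bounds on moves, operations and cluster programs. The guesses, the shown points and the hyperplanes passed to recursive calls are simple over $a$. Lengths therefore grow by a factor $m^{O(1)}$ at each of these boundedly many levels. ■

We now use explorers to supply the points in a Dantzig–Wolfe decomposition [26]. A master program yields several possible replies, and we do not know which of them are useful. We follow all consistent alternatives, an idea familiar from agnostic online learning [27]. Fixed dimension keeps their number polynomial.

**Proposition 4.2.** *The value of a network program with $b$ nodes and size $m$ can be computed from $m^{O(1)}$ operations and $m^{O(1)}$ values of network programs of the same width, with $O(\sqrt b)$ nodes and size $m^{O(1)}$. All numbers have length $m^{O(1)}L$.*

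*Proof.* Take the clusters of Lemma 4.2, indexed by $j=1,\dots,p$, with polytopes $Q_j$, projections $\pi_j$ and images $P_j$. If some $Q_j$ is empty, the value is $+\infty$. Otherwise we maintain a set $V_j$ of vertices of each $Q_j$.

The *master program* is obtained by contracting each cluster to one node. That node receives a list of admissible inequalities describing $\operatorname{conv}(\pi_jV_j)$. Marked nodes keep their lists, and the objective and box are unchanged. The master is a network program of the same width with $O(\sqrt b)$ nodes. Its value is at least the true value, and does not increase as the sets $V_j$ grow.

For each cluster $j$ and each point $\lambda$ in the range space of $\pi_j$, imagine a copy of the explorer of Proposition 4.1. Perform $pM+1$ rounds of the following steps.

1. For every point $\lambda'$ currently shown by a copy for cluster $j$, compute a vertex of $\{u\in Q_j:\pi_ju=\lambda'\}$. Add to $V_j$ all vertices of the smallest face of $Q_j$ containing it.
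2. Compute the value and a basis of the master program.
3. Give the copy indexed by $(j,\lambda)$ the first basis inequality of node $j$ that $\lambda$ violates. If there is none, the copy waits. A copy that has finished ignores further replies.

In step 1, $\pi_j$ is injective on the affine hull of the face in question. The face therefore has dimension at most $2\kappa$, and its vertices can be enumerated by (F2). Afterwards $\lambda'\in\operatorname{conv}(\pi_jV_j)$. Hence every reply in step 3 is admissible and holds on the set being shown.

Only polynomially many copies differ. The state of the copy $(j,\lambda)$ is determined by the pattern of $\lambda$ among the basis inequalities issued so far. There are at most $(pM+1)(\nu+1)$ such inequalities, in dimension at most $2\kappa$. By (F2), we can enumerate the patterns and run one copy for each. The sets $V_j$ and the master consequently have polynomial size. The master's new coefficients are simple over the data of the clusters.

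If the original program is infeasible, every master is infeasible. Otherwise fix an optimal solution $u^*$, and let $\lambda_j^*\in P_j$ be its restriction to the edges leaving cluster $j$. The copy $(j,\lambda_j^*)$ only receives inequalities violated by $\lambda_j^*$. Its set $\Omega$ therefore always contains $\lambda_j^*$, so it receives fewer than $M$ replies.

Consider a round in which the master's value exceeds the true value. The restriction of $u^*$ must violate a basis inequality. It satisfies the box and the lists of the marked nodes, so this inequality belongs to a cluster node $j$. The copy $(j,\lambda_j^*)$ then receives a reply. This can happen in at most $pM$ rounds, so the last master has the true value. ■

The *incidence graph* of an LP has a vertex for each variable and each constraint, with an edge for each nonzero coefficient. Recall that it has treewidth at most $w$ if there is a tree of vertex sets, called bags, of size at most $w+1$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.

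**Theorem 4.1.** *For every fixed $w$, there is a deterministic strongly polynomial algorithm for rational LPs whose incidence graph has treewidth at most $w$. It returns an optimal solution or reports infeasibility or unboundedness. If the feasible set is a nonempty polytope, the returned solution is a vertex.*

*Proof.* We first treat network programs. Apply Lemma 4.1, and then apply Proposition 4.2 to each resulting program. There are constants $c,\bar b$ such that, for $b\ge\bar b$, this reduces one program to at most $(b\log m)^c$ programs. Each has at most $b^{2/3}$ nodes, size at most $(b\log m)^c$, and coefficients of length at most $(b\log m)^cL$. The reduction itself takes at most $m^c$ operations. Programs with $b<\bar b$ have bounded dimension and are solved by (F2), in at most $m^c$ operations after enlarging $c$.

Put

$$
b_j=b^{(2/3)^j},\qquad m_0=m,\qquad m_{j+1}=(b_j\log m_j)^c .
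$$

The recursion has depth $J=O(\log\log(b+2))$. For a constant $c'$,

$$
\log m_{j+1}\le c\log b_j+\tfrac12\log m_j+c' .
$$

Summing over $j$ and using $\sum_j\log b_j\le3\log b$ gives $\prod_{j=0}^Jm_j=m^{O(1)}$.

At depth $j$ there are at most $m_1\cdots m_j$ programs, each requiring at most $m_j^c$ operations of its own. Their coefficients have length at most $m_1\cdots m_jL$. Hence the value, and therefore the lexicographic optimum, of a network program can be computed in strongly polynomial time.

Now consider the given LP, and bound its variables by the number $B$ from (F1). Compute a tree decomposition of width at most $w$ by [28]. Root it, and duplicate bags so that each has at most two children. Regard the objective as one more row and put it in every bag. Assign each nonzero term of each row to one bag containing both its variable and its row.

Attach a new node above the root. On the edge above a bag $\beta$, place a copy of each variable in $\beta$. For each row in $\beta$, also place on that edge the sum of the row's terms assigned to the subtree of $\beta$.

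At $\beta$, require the copies on incident edges to agree and to obey the bound $B$. Require each partial sum to equal the terms assigned to $\beta$ plus the corresponding sums of its children. Impose each constraint at the highest bag containing it. The objective is now a single variable incident to the new node. Finally, add a box large enough to be redundant.

This is a network program of width $w+2$. Its feasible polytope is an affinely isomorphic copy of that of the boxed LP, so vertices correspond to vertices.

The LP is infeasible exactly when the boxed LP is. If it is feasible, compare the values for the bounds $B$ and $B+1$. Equal values show, by convexity, that the first solution is optimal for the LP. Different values show, by (F1), that the LP is unbounded. A feasible set that is a polytope is unchanged by the box. ■

The two parts now combine to give the main theorem.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, let the data be rational, and let the finite scenario tree be given explicitly. There is a deterministic strongly polynomial algorithm that returns an exact solution of (1) at every node, or reports that none exists. The degree of the polynomial depends only on $d$.*

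*Proof.* Apply Corollary 3.1 to $\mathcal F(x)=(p_vF_v(x))_v$. By Theorem 4.1, it suffices to bound the treewidth of the incidence graph of (8).

For each scenario node $v$, form a bag containing the variables $x_v,x_{v^-}$ and the rows of $\mathcal F(x)=G^\top y$ that belong to $v$ and $v^-$. Connect these bags as in the scenario tree. Each has at most $4d$ elements.

For every constraint of node $v$, attach to its bag a copy enlarged by that constraint and its multiplier. Every nonzero coefficient in the first two conditions of (8) is now covered, and the bags containing any given element are connected. The sign and box constraints add only pendant vertices. The treewidth is therefore at most $4d+1$. ■

**Remark 4.1.** *Theorem 4.2 covers the linear and convex quadratic programs, the monotone games and the sampled problems of subsection 2.2, whenever their data are rational and their stage dimension is bounded. It needs neither strong monotonicity, uniqueness nor complete recourse. A strongly polynomial bound that was also polynomial in $d$ would, already for one stage, give a strongly polynomial algorithm for all LPs.*

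## 5 Conclusions

We have shown that monotone affine MSVIs with polyhedral constraints, rational data and bounded stage dimension can be solved exactly in strongly polynomial time on explicitly given scenario trees of any depth. Monotonicity reduces the problem to linear optimization, and the scenario tree bounds the treewidth of the resulting LPs. Both steps rest on the same search principle: bounds of low algebraic complexity can be improved by repeated squaring only polynomially many times.

The polynomials obtained have large degree, and the algorithm is not proposed as a practical method. It remains open whether the degree can be made independent of $d$, with $d$ entering only through a multiplicative constant.
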